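# On the Number of Bits per Sensor for Distributed Bayesian Estimation in Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian estimation of a scalar location parameter by sensors that share a budget of $R$ bits and receive no feedback. The designer chooses the number of sensors, their bit allocations and their quantizers. For independent noise with any known log-concave density, any log-concave prior and any $R$, we determine the least mean-square error up to universal constant factors. We then settle when binary sensors are order-optimal, for fixed noise and prior as $R\to\infty$. This happens exactly when the squared Hellinger distance between the noise and its shift by $t$ is $O(t^2\log(1/t))$. Otherwise, no bounded number of bits per sensor suffices. If the noise has bounded support and its density behaves like the power $\alpha-1$ of the distance to the edge, with $1\le\alpha<2$, the least error is of order $(\log R/R)^{2/\alpha}$. Attaining it takes $\alpha^{-1}\log_2(R/\log R)+O(1)$ bits per sensor. We also show that binary sensors can lose an unbounded factor as the signal-to-noise ratio tends to zero. Finally, we treat observations that are dependent through a common Gaussian disturbance, under a Gaussian prior.

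## I. Introduction

A network with a limited channel can spend its bits on many sensors that report coarsely, or on a few that report finely. Chamberland and Veeravalli [1] studied this choice for detection, and Vempaty, He, Chen and Varshney [2] posed it for Bayesian estimation. With the posterior Fisher information as the criterion, [2] shows that binary sensors are optimal if one bit can retain half of the information in an observation. It verifies this for Gaussian noise at low signal-to-noise ratio (SNR). The condition is only sufficient, and it does not address noise with infinite Fisher information. Moreover, the criterion gives a lower bound on the mean-square error (MSE) that need not be attained.

Later work has addressed the MSE itself. Cai and Wei [3] found the minimax rate for Gaussian noise under arbitrary bit budgets, using a localization stage and a refinement stage. They showed that the rate depends on the allocation only through its total. Kipnis and Duchi [4] and Kumar and Vatedka [5] studied asymptotic one-bit efficiency for classes of regular symmetric log-concave noise. Miao [6] and Lau and Scarlett [7] obtained optimal nonadaptive one-bit rates in the worst case over moment classes. Non-regular noise has been considered in the block-coded CEO problem [8], which is a different model. Without quantization, the error for a given noise density is tied to its Hellinger modulus; see Compton and Valiant [9] and Wang and Gao [10]. Pensia, Jog and Loh [11] quantified the Hellinger distance lost by quantization when the two hypotheses are known. Here, a quantizer must serve all values of the parameter at once. To our knowledge, the allocation problem of [2] has not been solved, even in order, for general log-concave noise.

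We solve it up to universal constants. Throughout, the parameter is scalar, the noise and the prior are known and log-concave, and there is no feedback. Our contributions are the following.

- We determine the least MSE for every noise, prior and rate (Theorem V.1). When the prior is wider than the noise, the logarithm of their ratio is spent on localization. Each remaining bit supplies an amount of information given by an explicit formula.
- We give a design with at most three groups of sensors that attains this error. The converse covers all quantizers, including stochastic ones, and all unequal allocations.
- For fixed noise and prior, we give a necessary and sufficient condition for binary sensors to be order-optimal (Theorem VI.2). The cosine noise singled out in [2] lies on its boundary. For sharper power-law edges, we find the required number of bits up to an additive constant.
- We show that low SNR does not by itself favor binary sensors. We also carry the results over to a dependent observation model.

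Sec. II formulates the problem. Sec. III bounds the information in an arbitrary message, and Sec. IV constructs the quantizers. Sec. V combines the two. Sec. VI examines binary quantizers, Sec. VII treats dependent observations, and Sec. VIII concludes.

## II. Problem formulation

Sensor $i$ observes $Y_i=\theta+W_i$. The $W_i$ are i.i.d. with log-concave density $f$ and are independent of $\theta$. The prior density $p$ is log-concave, with mean zero and standard deviation $\tau$. The sensor sends the fusion center (FC) one of $D_i\ge2$ symbols $U_i$, which is a possibly stochastic function of $Y_i$. The number of sensors $N$ is free, subject to the constraint of [2],
$$\sum_{i=1}^N\lceil\log_2D_i\rceil\le R.\tag{1}$$
Let $\mathsf M(R)$ be the infimum of the MSE over all such strategies and all estimators. Let $\mathsf M_0(R)$ be the same quantity when the FC also has an unquantized observation $Y_0$ of its own.

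Quantizers may depend on random seeds known to the FC. Some realization of the seeds does at least as well as the average. We may therefore use seeds in constructions and ignore them in converses.

Logarithms are natural unless marked. The constants $c,C>0$ are universal unless stated otherwise, and $\asymp$ means equality up to such factors. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a sensor, $h(\theta,t)$ is the squared Hellinger distance between the laws of its seed and message under $\theta$ and under $\theta+t$.

We use the following standard facts [12], which hold for any centered log-concave density $p$ with standard deviation $\tau$:
$$\frac c\tau\le\max p\le\frac1\tau,\qquad p(x)\le\frac C\tau e^{-c|x|/\tau},\qquad\int|p(x)-p(x+t)|\,dx\le2|t|\max p.\tag{2}$$

### A. Layers of the noise

Place a mode of $f$ at zero, take $f$ upper semicontinuous, and put $M=f(0)$. For $s\ge0$ write
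$$\{f\ge Me^{-s}\}=[a(s),b(s)],\qquad L(s)=b(s)-a(s).$$
The functions $b$ and $-a$ are nonnegative, nondecreasing and concave, and
$$f(x)=M\int_0^\infty e^{-s}\,\mathbf 1\{a(s)\le x\le b(s)\}\,ds.\tag{3}$$
Integrating (3) and using concavity gives $1\le ML(1)\le1.6$.

**We choose the unit of length so that $L(1)=1$.** Then $1\le M\le1.6$, the noise variance lies in $[c,1]$, and $\tau^2$ is the SNR up to a universal factor. For $s\ge1$ we have $L(s)\le s$, and $f(x)\le Me^{-s-y}$ at any distance $y>0$ from $[a(s),b(s)]$. The same integration, applied to $p$, shows that $p\ge c/\tau$ on an interval $I_0$ of length $\tau$.

The widths of the $k$th layer are
$$d_k^+=b(k+1)-b(k),\qquad d_k^-=a(k)-a(k+1),\qquad d_k=\min\{d_k^+,d_k^-\}.$$
They are nonincreasing in $k$ and at most $1$. For $A\subset\{1,2,\dots\}$ put
$$J_A(\epsilon)=\sum_{k\in A}\frac{e^{-k}}{d_k+\epsilon}.\tag{4}$$
We write $J$ when $A$ contains all positive integers, and $J_A^\pm$ when $d_k^\pm$ replaces $d_k$. The quantity $J(\epsilon)$ plays the role of Fisher information at resolution $\epsilon$; see (17).

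### B. Information per bit

Let $\lambda=\min\{\tau,1\}$. For $0<\delta\le\lambda$ and $r\ge1$ define
$$\Theta(\delta)=\sup\left\{\frac{J_A(\epsilon)}{\log(e|A|\lambda/\epsilon)}:\ \delta\le\epsilon\le\lambda,\ A\text{ finite and nonempty}\right\},\tag{5}$$
$$\delta_r=\sup\{\delta\le\lambda:\ r\delta^2\Theta(\delta)\le1\}.\tag{6}$$
The denominator in (5) is, in order, the number of bits needed to watch $|A|$ layers, each over a range $\lambda$ at resolution $\epsilon$.

**Lemma II.1.** *The function $\Theta(\delta)$ is nonincreasing, $\delta\Theta(\delta)$ is nondecreasing, and $1/(2e)\le\Theta(\delta)\le1/\delta$. With $F=\{k\ge1:d_k\le\lambda\}$,*
$$J_F(\epsilon)\le C\,\Theta(\delta)\log(e\lambda/\epsilon),\qquad\delta\le\epsilon\le\lambda.\tag{7}$$
*In particular, if $\tau\ge1$, then $\Theta(\delta)\asymp\sup_{\delta\le\epsilon\le1}J(\epsilon)/\log(e/\epsilon)$.*

*Proof.* The first statements hold because $\epsilon J_A(\epsilon)$ is nondecreasing and at most $1$, and $J_{\{1\}}(\lambda)\ge1/(2e)$.

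For (7), group the $k\in F$ by the dyadic range containing $d_k+\epsilon\in[\epsilon,2\lambda]$. There are at most $C\log(e\lambda/\epsilon)$ groups. The sum over a group is at most $C$ times its first term. Apply (5) to the set of first indices. If $\tau\ge1$, then $F$ contains every layer. ∎

Thus $\Theta$ is continuous and $\delta_r\ge\min\{\lambda,1/r\}$. Also, $r\delta_r^2\Theta(\delta_r)=1$ whenever $\delta_r<\lambda$.

## III. Performance limits for arbitrary quantizers

### A. Preliminaries

Fix $0<\delta\le1$ and a symbol $u$. Put
$$\gamma(y)=P(U=u\mid Y=y),\qquad g(\theta)=P(U=u\mid\theta),$$
$$\Delta g=g(\theta+\delta)-g(\theta),\qquad\bar g=g(\theta+\delta)+g(\theta).$$
We attach the subscript $u$ when needed and read $0/0$ as $0$. Then $h(\theta,\delta)\le\sum_u(\Delta g_u)^2/\bar g_u$.

The following objects are defined for each $k\ge0$ and each sign $\pm$; we suppress the sign. Let $s$ and $x$ be independent and uniform on $[k,k+1]$ and $[0,\delta]$. Let $\kappa_k$ be the law of $b(s)+x$ for the sign $+$, and of $a(s)+x$ for the sign $-$. Put
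$$w_k=d_{k+1}^\pm+\delta,\qquad\phi_k(\theta)=\int\gamma(\theta+x)\,\kappa_k(dx),\qquad m_k(\theta)=\int_{\theta+a(k+1)}^{\theta+b(k+1)+\delta}\gamma(y)\,dy.$$
Note that $\sum_u\phi_{k,u}=1$.

**Lemma III.1.** *We have*
$$|\Delta g|\le M\delta\sum_\pm\sum_ke^{-k}\phi_k,\qquad\bar g\ge c\sum_ke^{-k}m_k,\qquad w_k\phi_k\le2m_k.\tag{8}$$
*For either sign and any set $G$ of indices,*
$$\frac1{\bar g}\Big(\sum_{k\in G}e^{-k}\phi_k\Big)^2\le C\sum_{k\in G}\frac{e^{-k}\phi_k}{m_k+w_k}.\tag{9}$$
*Partition the line into cells $E$ of a common length at most $1$, and put $\mu_E=\int_E\gamma$. For every Borel set $\Omega$,*
$$\int_\Omega\frac{\phi_k}{m_k+w_k}\,d\theta\le2\sum_E\kappa_k(E-\Omega)\log\Big(1+\frac{\mu_E}{w_k}\Big).\tag{10}$$

*Proof.* By (3),
$$\Delta g=M\int_0^\infty e^{-s}\int_0^\delta\big[\gamma(\theta+b(s)+x)-\gamma(\theta+a(s)+x)\big]\,dx\,ds,$$
which gives the first bound in (8). For $s\ge1$ we have $L(s)\ge\delta$, so the translates of $[a(s),b(s)]$ by $\theta$ and $\theta+\delta$ overlap. Integrating (3) over $s\in[k+1,k+2]$ and summing over $k$ gives the second bound.

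By concavity, the relevant endpoint moves at speed at least $d_{k+1}^\pm$ on $[k,k+1]$. Hence $\kappa_k$ has density at most $\min\{1/\delta,1/d_{k+1}^\pm\}\le2/w_k$. Its support lies in $[a(k+1),b(k+1)+\delta]$, which gives the third bound.

By (8) and Cauchy–Schwarz, the left side of (9) is at most $C\sum_{k\in G}e^{-k}\phi_k^2/m_k$. Since $\phi_k(m_k+w_k)\le3m_k$, (9) follows.

The left side of (10) equals
$$\int\gamma(y)\int\frac{\mathbf 1_\Omega(y-x)}{m_k(y-x)+w_k}\,\kappa_k(dx)\,dy.$$
Let $y\in E$ and let $x$ lie in the support of $\kappa_k$. The interval defining $m_k(y-x)$ contains $y$ and has length at least $1$. It therefore contains the part of $E$ on at least one side of $y$. If $v$ is the integral of $\gamma$ over the part to the left of $y$, then $m_k(y-x)\ge\min\{v,\mu_E-v\}$. So $E$ contributes at most
$$\kappa_k(E-\Omega)\int_0^{\mu_E}\frac{dv}{\min\{v,\mu_E-v\}+w_k},$$
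which gives (10). ∎

### B. A bound in terms of the number of bits

**Proposition III.2.** *For every $D$-level quantizer, every $0<\delta\le\lambda$ and every interval $I$ of length $\lambda$,*
$$\frac1\lambda\int_Ih(\theta,\delta)\,d\theta\le C\delta^2\left[\max_{|A|\le D}J_A(\lambda)+\frac D\lambda\int_0^{\lambda/D}J_F(\delta+\epsilon)\,d\epsilon\right]\le C\delta^2\,\Theta(\delta)\log_2D.\tag{11}$$

*Proof.* For each sign, call $k$ *fine* if $d_{k+1}^\pm\le\lambda$, and *coarse* otherwise. By (8), it suffices to bound the left side of (9), summed over $u$, for these two sets separately.

For the fine indices, use (9) and (10) with cells of length $\lambda$. We have $\sum_E\kappa_k(E-I)\le3$ and $\sum_u\mu_{E,u}=\lambda$. By concavity,
$$\sum_u\log\Big(1+\frac{\mu_{E,u}}{w_k}\Big)\le D\log\Big(1+\frac\lambda{Dw_k}\Big)=D\int_0^{\lambda/D}\frac{d\epsilon}{w_k+\epsilon}.$$
Summing with weights $e^{-k}$ gives the second term in brackets.

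For the coarse indices, fix $\theta$. Let $X_u=\sum_{k\text{ coarse}}e^{-k}\phi_{k,u}$, and let $j_u$ be a median index of this sum. Since $w_k$ is nonincreasing, (8) gives $\bar g_u\ge c\,w_{j_u}X_u$. Therefore
$$\frac{X_u^2}{\bar g_u}\le\frac C{w_{j_u}}\sum_{k\ge j_u}e^{-k}\phi_{k,u}.$$
All the symbols with $j_u=j$ together contribute at most $Ce^{-j}/w_j$. At most $D$ values of $j$ occur, and each has $w_j\ge(d_{j+1}+\lambda)/2$. This gives the first term in brackets.

The last inequality in (11) follows from (5), from (7), and from $J_F(\delta+\epsilon)\le J_F(\max\{\delta,\epsilon\})$. ∎

### C. A bound in terms of entropy

At high SNR, some bits must locate $\theta$ roughly. To show that those bits cannot also refine the estimate, we replace $\log_2D$ by a conditional entropy. Let $\mathcal E(\theta)=\sum_ug_u(\theta)\log(1/g_u(\theta))$.

**Proposition III.3.** *Let $\tau\ge1$ and $0<\delta\le1$. For an interval $I$ and an integer $K\ge1$, put $I^+=I+[-K-3,K+3]$. Every quantizer satisfies*
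$$\int_Ih(\theta,\delta)\,d\theta\le C\delta^2\left[\Theta(\delta)\int_{I^+}\mathcal E(\theta)\,d\theta+\frac{|I|e^{-K}}\delta\right].\tag{12}$$

*Proof.* Write $\Theta=\Theta(\delta)$. By (7), for $0<\mu\le1$,
$$\sum_ke^{-k}\log(1+\mu/w_k)\le e\int_0^\mu J(\delta+\epsilon)\,d\epsilon\le C\Theta\mu\log(e^2/\mu).\tag{13}$$

We first remove the dominant symbol. If $g_{u^*}(\theta)>1/2$, then $\Delta g_{u^*}=-\sum_{u\ne u^*}\Delta g_u$ and Cauchy–Schwarz give
$$\frac{(\Delta g_{u^*})^2}{\bar g_{u^*}}\le4\sum_{u\ne u^*}\frac{(\Delta g_u)^2}{\bar g_u}.$$
At the cost of a factor $5$, we may thus integrate the term of symbol $u$ only over $\Omega_u=\{\theta\in I:g_u(\theta)\le1/2\}$.

Apply (8) and (9). The indices $k\ge K$ contribute at most $C\delta^2|I|e^{-K}/\delta$, because $w_k\ge\delta$ and $\sum_u\phi_{k,u}=1$.

For $k<K$, use (10) with cells of length $1/2$. Call $(E,u)$ *active for $k$* if $\kappa_k(E-\Omega_u)>0$. In that case $E$ is within distance $k+2$ of a point of $\Omega_u$. Let
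$$I_E=\{\theta:E\subset\theta+[a(1),b(1)]\}.$$
These intervals have length $1/2$ and tile the line. For active cells they lie in $I^+$. On $I_E$ we have $g_u\ge\mu_{E,u}/e$ for every $u$. So the law of $U$ is a mixture that gives weight $1/(2e)$ to the distribution $(2\mu_{E,u})_u$. By concavity of entropy,
$$\sum_u2\mu_{E,u}\log\frac1{2\mu_{E,u}}\le C\int_{I_E}\mathcal E.$$
Together with (13), this bounds the contribution of all active pairs with $\mu_{E,u}\le1/4$ by $C\delta^2\Theta\int_{I^+}\mathcal E$.

Each cell has at most one symbol with $\mu_{E,u}>1/4$. Suppose such a pair is active for $k$. Then $g_u\ge1/(4e)$ on $I_E$, while $g_u\le1/2$ at a point of $I$ within distance $k+3$ of $I_E$. The function $g_u$ is $2$-Lipschitz. Hence there is a subinterval of $I^+$ of length $c$, within distance $k+4$ of $E$, on which $1/(8e)\le g_u\le3/4$. On this subinterval $\mathcal E\ge c$. It follows that the number of such pairs is at most $C(k+1)\int_{I^+}\mathcal E$.

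Each of these pairs contributes at most $C\delta^2e^{-k}\log(1+1/w_k)$. If $w_k\le1$, taking $\mu=w_k$ in (13) gives $e^{-k}\le C\Theta\sqrt{w_k}$. Thus $\log(1+1/w_k)\le C(k+\Theta)$ in all cases. Finally, $\sum_k(k+1)(k+\Theta)e^{-k}\le C\Theta$. ∎

We turn these bounds into bounds on the MSE by Le Cam's two-point method.

**Lemma III.4.** *Let $I$ be the middle third of $I_0$, and let $\delta\le\tau/3$. If $|I|^{-1}\int_I\sum_ih_i(\theta,\delta)\,d\theta\le1/4$, then every estimator has MSE at least $c\delta^2$.*

*Proof.* The conditional risks at $\theta$ and $\theta+\delta$ add up to at least $\delta^2(1-\mathrm{TV})/2$. The total variation distance here satisfies $\mathrm{TV}\le(\sum_ih_i)^{1/2}$. Integrate over $I$, using Jensen's inequality and $p\ge c/\tau$ on $I_0$. ∎

## IV. Quantizer design

### A. Preliminaries

Let $P_\theta$ be the law of all the data at the FC, including the seeds. Define
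$$\Gamma(t)=\int\sqrt{p(\theta)p(\theta+t)}\,\Big(\int\sqrt{dP_\theta\,dP_{\theta+t}}\Big)\,d\theta.$$
The inner integral equals $\prod_i(1-h_i/2)$, which is at most $\exp(-\frac12\sum_ih_i)$. The next lemma is a version of the argument of Ibragimov and Has'minskii [13] for Bayes estimators.

**Lemma IV.1.** *Suppose that, for some $C_1\ge1$ and all $t>0$,*
$$1-\Gamma(t)\le C_1t/\delta,\qquad\Gamma(t)\le C_1(\delta/t)^6.\tag{14}$$
*Then the posterior mean has MSE at most $CC_1\delta^2$.*

*Proof.* Let $\pi$ be the posterior density, and let $\theta,\theta'$ be conditionally independent draws from it. The MSE is $\frac12E(\theta-\theta')^2$, and $\Gamma(t)=E\int\sqrt{\pi(\theta)\pi(\theta+t)}\,d\theta$.

Fix $T>0$. The set $\{\pi>T/4\}$ has measure at most $4/T$. If $\pi(\theta)>T$, then at least half of the shifts $t\in[0,8/T]$ satisfy $\sqrt{\pi(\theta+t)}\le\frac12\sqrt{\pi(\theta)}$. Consequently,
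$$E\int_{\{\pi>T\}}\pi\le8\sup_{0<t\le8/T}\big(2-2\Gamma(t)\big)\le\frac{CC_1}{T\delta}.$$
Where both values are at most $T$, we have $\pi(\theta)\pi(\theta')\le T\sqrt{\pi(\theta)\pi(\theta')}$. Hence
$$P(|\theta-\theta'|>x)\le\frac{CC_1}{T\delta}+2T\int_x^\infty\Gamma(t)\,dt.$$
Taking $T=\delta^{-1}(x/\delta)^{5/2}$ bounds this by $CC_1(\delta/x)^{5/2}$. Integrate against $x\,dx$. ∎

### B. Quantizers for localization

*The coarse quantizer.* Let $\tau\ge1$, and let $\xi$ be the standardized version of $Y_1$, which is log-concave. Quantize $\xi/(1+|\xi|)$ uniformly on $(-1,1)$ with $B\ge1$ bits, rounding toward zero. The resulting error in $\xi$ is at most $2^{1-B}(1+|\xi|)^2$. Undoing the standardization and subtracting $EW_1$ gives an estimate $\tilde\theta$. By (2),
$$E|\theta-\tilde\theta|^{12}\le C(1+\tau2^{-B})^{12}.\tag{15}$$

*The square-wave quantizer.* This sensor sends the bit $\operatorname{sgn}\sin(\omega Y-\zeta)$, where the seed $(\omega,\zeta)$ is uniform on $(0,1]\times[0,2\pi)$. Square waves are also used in [3].

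Given $\omega$, the statistic $e^{i\zeta}\operatorname{sgn}\sin(\omega Y-\zeta)$ has modulus one and mean $-(2i/\pi)e^{i\omega\theta}Ee^{i\omega W}$. Since $\operatorname{Var}W\le1$, we have $|Ee^{i\omega W}|\ge1/2$. Means of a statistic of modulus one differ by at most $2H$. Therefore
$$h(\theta,t)\ge\frac1{4\pi^2}E|1-e^{i\omega t}|^2\ge c\min\{t^2,1\}.\tag{16}$$

### C. Quantizers for refinement

We first find events that are sensitive to a shift. Fix $0<\epsilon\le1$ and a finite nonempty set $A$. Let $k^*$ be the least $k\ge1$ with $d_k^+<\epsilon$, or $\infty$ if there is none. Put
$$A^\epsilon=\{\min\{k,k^*\}:k\in A\}.$$
For $k\in A^\epsilon$, let $E_k=[x_k,x_k')$ with any choice of
$$x_k\in[b(k)-\epsilon/2,\ b(k)],\qquad x_k'\in[b(k+1)+\epsilon/2,\ b(k+1)+\epsilon].$$

**Lemma IV.2.** *Intervals $E_k$ whose indices differ by at least $3$ are disjoint. Suppose $f\le q\le f+e^{-\max A}/8$ on $[-1,b(\max A+1)+1]$, and let $0<t\le\epsilon/2$. With $P_k=\int_{E_k}q(x)\,dx$ and $P_k'=\int_{E_k}q(x-t)\,dx$,*
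$$\sum_{k\in A^\epsilon}\big(\sqrt{P_k'}-\sqrt{P_k}\big)^2\ge c\,t^2J_A^+(\epsilon).$$

*Proof.* Every $k\in A^\epsilon$ with $k\ge2$ has $d_{k-1}^+\ge\epsilon$. If $k'\ge k+3$ is in $A^\epsilon$, then $b(k')-b(k+1)\ge2\epsilon$, which gives disjointness. The same observation gives $f\le Me^{-k+1}$ on $E_k$, and this is trivial for $k=1$. Hence $P_k\le Ce^{-k}(d_k^++\epsilon)$.

Next, $[x_k-t,x_k]\subset[a(k),b(k)]$ and $x_k'-t\ge b(k+1)$. So
$$P_k'-P_k=\int_{x_k-t}^{x_k}q-\int_{x_k'-t}^{x_k'}q\ge te^{-k}\Big(1-\frac1e-\frac18\Big)\ge\frac{te^{-k}}2.$$
Thus the $k$th term is at least $ct^2e^{-k}/(d_k^++\epsilon)$. Finally, $J_{A^\epsilon}^+(\epsilon)\ge cJ_A^+(\epsilon)$, because the terms with $k\ge k^*$ add up to at most $C$ times the term at $k^*$. ∎

Split the indices into three residue classes and use data processing. Taking $q=f$, any message that determines all the events $\{Y-\theta\in E_k\}$ has $h(\theta,t)\ge ct^2J_A^+(\epsilon)$.

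Applying this to both sides of $f$ gives the lower bound in
$$H^2\big(f,f(\cdot-t)\big)\asymp t^2J(t),\qquad0<t\le1/2.\tag{17}$$
The upper bound follows from (8) and (9) by taking the supremum over finite quantizers. For symmetric $f$, a related characterization in terms of quantiles appears in [10].

**Proposition IV.3.** *Let $0<\delta\le\lambda/4$. There is a $B$-bit quantizer with*
$$B\le\frac C{\delta\Theta(\delta)},\qquad2^B\le\frac{C\,L(\log(e^5/\delta))}\delta,$$
*such that, for all $\theta$ and all $t\in[\delta,\lambda/4]$,*
$$h(\theta,t)\ge c\,B\,t\,\delta\,\Theta(\delta)\,v(\theta).\tag{18}$$
*If $\tau>1$, it is a deterministic modulo quantizer and $v=1$. If $\tau\le1$, it is a threshold quantizer with a random offset, $v(\theta)=(2+|\theta|/\lambda)^{-2}$, and $h(\theta,t)$ is nondecreasing in $t>0$.*

*Proof.* Choose $\epsilon$ and $A$ attaining at least half of the supremum in (5). Delete the indices above $\log(e^3/\epsilon)$ and insert the index $1$. The deleted terms total less than $J_{\{1\}}(\epsilon)$. Since $J_A\le J_A^++J_A^-$, after reflecting the problem if necessary we have
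$$J_A^+(\epsilon)\ge c\,\Theta(\delta)\Lambda,\qquad\Lambda=\log(e|A|\lambda/\epsilon).$$
In particular, $\Lambda\le C/(\delta\Theta(\delta))$.

Given $t\in[\delta,\lambda/4]$, let $\epsilon'$ be the least number $2^j\epsilon$, with $j\ge0$, that is at least $2t$. Then $\epsilon'\le\max\{\epsilon,4t\}\le\lambda$. The endpoints in Lemma IV.2 for $(\epsilon',A)$ can be chosen on any grid of spacing $\epsilon/2$. Whenever that lemma applies, it gives
$$h(\theta,t)\ge ct^2J_A^+(\epsilon')\ge ct^2\frac\epsilon{\epsilon'}J_A^+(\epsilon)\ge ct\delta\,\Theta(\delta)\Lambda.$$
It remains to make it apply with $B\le C\Lambda$ bits. Put $S=\log(e^5/\epsilon)$.

*Case $\tau>1$.* Send $\lfloor2Y/\epsilon\rfloor\bmod2^B$, a modulo quantizer of the kind used in coding with side information [14]. Take the least $B$ for which the period $P=2^B\epsilon/2$ is at least $L(S)+3$. Then $2^B\le CL(S)/\epsilon$ and $B\le C\Lambda$.

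The density of $W$ modulo $P$ is $q(x)=\sum_{m\in\mathbb Z}f(x+mP)$. The interval $[-1,b(S)+1]$ is shorter than $P$. For $x$ in this interval and $m\ne0$, the point $x+mP$ is at distance at least $2+(|m|-1)P$ from $[a(S),b(S)]$. Hence
$$0\le q(x)-f(x)\le\frac{2Me^{-S-2}}{1-e^{-P}}\le\frac{e^{-\max A}}8.$$
For every $\theta$, choose the endpoints of $\theta+E_k$ on the grid $(\epsilon/2)\mathbb Z$. The message determines the events $\{Y-\theta\in E_k+P\mathbb Z\}$, so Lemma IV.2 applies.

*Case $\tau\le1$.* Let $\bar A$ be the union of the sets $A^{2^j\epsilon}$ over $j\ge0$ with $2^j\epsilon\le\lambda$. Then $|\bar A|\le|A|+\log_2(2\lambda/\epsilon)$. Draw an offset $z$ with density $(2\lambda)^{-1}(1+|z|/\lambda)^{-2}$. Use as thresholds all points of $z+(\epsilon/2)\mathbb Z$ within distance $2\lambda$ of $z+b(k)$ or $z+b(k+1)$, for some $k\in\bar A$.

The number of thresholds is at most $C|\bar A|\lambda/\epsilon$, so $B\le C\Lambda$. It is also at most $CL(S)/\epsilon$. If $|z-\theta|\le\lambda$, the thresholds include all the required endpoints, and Lemma IV.2 applies with $q=f$. This event has probability at least $v(\theta)$.

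Finally, a threshold quantizer preserves the monotone likelihood ratio of a log-concave location family. Threshold tests are therefore most powerful, and their power increases with $t$ [15, Thm. 3.4.1]. By Blackwell's comparison of dichotomies [16], $h(\theta,t)$ is nondecreasing in $t$. ∎

## V. Optimal performance under rate constraints

**Theorem V.1.** *Let $f$ and $p$ be any log-concave densities, with lengths normalized by $L(1)=1$. Let $R\ge0$ be an integer, and put $r=R-\log_2\max\{\tau,1\}$. With universal constants,*
$$\mathsf M(R)\asymp\begin{cases}\tau^2\,4^{-R},&r\le1,\\ \delta_r^2,&r\ge1,\end{cases}\qquad\qquad\mathsf M_0(R)\asymp\delta_{R+1}^2.\tag{19}$$

*Proof of the converse.* Consider a strategy and an estimator with MSE $\mathsf m$. By (2), the differential entropy of $\theta$ is at least $\log\tau$. So the mutual information between $\theta$ and the messages is at least $\log\tau-\frac12\log(2\pi e\mathsf m)$. The messages are conditionally independent and have joint entropy at most $R\log2$. Hence
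$$0\le\sum_iE\,\mathcal E_i(\theta)\le R\log2-\log\tau+\tfrac12\log(2\pi e\mathsf m).\tag{20}$$
This gives $\mathsf m\ge\tau^24^{-R}/(2\pi e)$ for every $R$.

Now let $r\ge1$. We may assume $\mathsf m\le1$. Put $\delta=c_0\delta_r$, where $c_0\le1/3$ is a small universal constant. By Lemma II.1, $r\delta^2\Theta(\delta)\le c_0$. We verify the hypothesis of Lemma III.4 in two cases.

Suppose $\tau<30\log(e/\delta)$. If $\tau\le1$, then $R=r$. Otherwise $\delta\ge c_0/r$, so
$$R\le r+\log_2\big(30\log(er/c_0)\big)\le Cr/\sqrt{c_0}.$$
Cover $I$ by intervals of length $\lambda$ and apply (11). The average of $\sum_ih_i$ over $I$ is at most $C\delta^2\Theta(\delta)R\le C\sqrt{c_0}$.

Suppose $\tau\ge30\log(e/\delta)$. Apply (12) with $K=\lfloor\tau/3\rfloor-3\ge\tau/5$. Then $I^+\subset I_0$ and $e^{-K}/\delta\le e^{-\tau/6}$. By (20), $\sum_iE\,\mathcal E_i\le3r$, and so $\sum_i\int_{I^+}\mathcal E_i\le C\tau r$. There are at most $R=r+\log_2\tau$ sensors. The average of $\sum_ih_i$ over $I$ is therefore at most
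$$C\delta^2\big[\Theta(\delta)r+Re^{-\tau/6}\big]\le C\delta^2\Theta(\delta)r\le Cc_0.$$

In both cases, a small enough $c_0$ gives $\mathsf m\ge c\delta_r^2$.

For $\mathsf M_0$, take $\delta=c_0\delta_{R+1}$ and use (11) alone. By (2), the observation $Y_0$ adds at most $2M\delta\le4c_0$ to $\sum_ih_i$.

*Proof of achievability.* Let $r\le1$. If $\tau\le1$ or $R=0$, use the prior mean. Otherwise, use one coarse sensor with $R$ bits and apply (15).

Let $r\ge1$ and $\delta=\delta_r$. The prior mean, or a coarse sensor with $\lceil\log_2\tau\rceil$ bits when $\tau>1$, attains MSE at most $C\lambda^2$. So we may assume $\delta\le c_1\lambda$ for a small universal $c_1\le1/4$. Then $r\delta^2\Theta(\delta)=1$ and $r\ge1/\delta\ge4$. The quantizer of Proposition IV.3 has $B\le Cr\delta\le r/3$.

Use $\lfloor r/(3B)\rfloor$ of these refinement sensors. If $\tau>1$, add one coarse sensor with $\lceil\log_2\tau\rceil$ bits and $\lfloor r/3\rfloor$ square-wave sensors. All seeds are independent, and (1) holds. We check the two conditions in (14).

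The first condition is trivial for $t\ge\delta$. For $t\le\delta$,
$$1-\Gamma(t)\le H^2\big(p,p(\cdot+t)\big)+\int p(\theta)\sum_ih_i(\theta,t)\,d\theta.$$
By (2), the prior and the coarse sensor contribute at most $Ct/\lambda$. For the other sensors, apply (11) on a partition into intervals $I$ of length $\lambda$. Unimodality gives $\sum_I\lambda\sup_Ip\le C$. These sensors therefore contribute at most
$$Crt^2\Theta(t)\le Crt\delta\,\Theta(\delta)=Ct/\delta.$$

The second condition is trivial for $t\le\delta$. For $\delta\le t\le\lambda/4$, (18) shows that the refinement sensors have $\sum_ih_i\ge c\,v(\theta)\,t/\delta$.

If $\tau\le1$, monotonicity extends this to $\sum_ih_i\ge c\,v(\theta)\min\{t,\lambda\}/\delta$ for all $t\ge\delta$. Using $e^{-x}\le Cx^{-6}$ and (2),
$$\Gamma(t)\le C\Big(\frac\delta{\min\{t,\lambda\}}\Big)^6\int\frac{\sqrt{p(\theta)p(\theta+t)}}{v(\theta)^6}\,d\theta\le C\Big(\frac\delta{\min\{t,\lambda\}}\Big)^6e^{-ct/\lambda}\le C\Big(\frac\delta t\Big)^6.$$

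If $\tau>1$, we have $\Gamma(t)\le e^{-ct/\delta}$ for $\delta\le t\le1/4$. Now let $t\ge1/4$. For each coarse message, one of $\theta$ and $\theta+t$ is at distance at least $t/2$ from $\tilde\theta$. By Cauchy–Schwarz and (15), the value of $\Gamma(t)$ for the coarse sensor alone is at most
$$2P(|\theta-\tilde\theta|\ge t/2)^{1/2}\le Ct^{-6}.$$
By (16), the square-wave sensors multiply this by at most $e^{-cr}\le Cr^{-6}\le C\delta^6$.

Lemma IV.1 now gives MSE at most $C\delta^2$. For $\mathsf M_0$, take $r=R+1$ and let $Y_0$ replace the coarse sensor, with $\tilde\theta=Y_0-EW$. ∎

The proof also shows how large the messages need to be. For $r\ge2$, no sensor other than the coarse one sends more than $\log_2(r\log r)+C$ bits, whatever the noise and the prior. When $\tau>1$, the refinement sensors are identical.

## VI. Optimality of binary quantizers

Let $\mathsf M^{(B)}(R)$ be the least MSE when each sensor may send at most $B$ bits.

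**Proposition VI.1.** *Suppose $\Theta(\delta)\le\Theta^*$ for all $\delta$, and $R\ge C\log(e+\tau)$. Then*
$$\mathsf M(R)\asymp\mathsf M^{(1)}(R)\asymp\min\{\tau^2,1/R\},$$
*with constants depending only on $\Theta^*$.*

*Proof.* The lower bound follows from Theorem V.1, since $r\asymp R$. For the upper bound, put $\delta=R^{-1/2}$. If $\delta>\lambda$, use the prior mean. Otherwise use $R$ square-wave sensors.

As in the proof of Theorem V.1, $1-\Gamma(t)\le Ct/\tau+C\Theta^*Rt^2$ for $t\le\delta$. By (2) and (16),
$$\Gamma(t)\le Ce^{-ct/\tau}e^{-cR\min\{t^2,1\}}.$$
This is at most $C(\delta/t)^6$ when $R\ge C\log(e+\tau)$. Apply Lemma IV.1. ∎

For Gaussian noise $d_k\asymp k^{-1/2}$, so $\Theta\asymp1$ at every SNR. In that case Theorem V.1 gives the rate found in [3] when the number of sensors is unrestricted.

**Theorem VI.2.** *Fix log-concave $f$ and $p$, and let $R\to\infty$. Constants may depend on $f$ and $p$.*

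*(a) If $H^2(f,f(\cdot-t))=O(t^2\log(1/t))$ as $t\downarrow0$, then $\mathsf M(R)\asymp\mathsf M^{(1)}(R)\asymp1/R$.*

*(b) Otherwise, $\limsup_R\mathsf M^{(B)}(R)/\mathsf M(R)=\infty$ for every fixed $B$.*

*Proof.* Since $J\le J_F+1/\lambda$, (7) gives $J(\epsilon)\le C\Theta(\epsilon)\log(e/\epsilon)$ for $\epsilon\le\lambda$. Together with (5) and (17), this shows that the condition in (a) holds if and only if $\Theta$ is bounded. Part (a) then follows from Proposition VI.1.

For (b), suppose the ratio is bounded for some $B$. We show that $\Theta$ is bounded. Put
$$\Psi(\delta)=\int_0^1J(\delta+\epsilon)\,d\epsilon\le\log(1+1/\delta).$$
By the first inequality in (11), each sensor has average $h(\theta,\delta)$ at most $C\delta^2\Psi(\delta)$, where $C$ may now depend on $B$.

Take $\delta=K\delta_r$ with $K$ a large constant. The hypothesis of Lemma III.4 must fail for large $R$, since otherwise the ratio would exceed $cK^2$. Hence $R\delta_r^2\Psi(\delta_r)\ge c$, that is, $\Theta(\delta_r)\le C\Psi(\delta_r)$.

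Lemma II.1 gives $\delta_{r+1}\ge\delta_r/2$, and $\delta\Psi(\delta)$ is nondecreasing. Therefore $\Theta(\delta)\le C\Psi(\delta)$ for all small $\delta$. It follows that $J(\epsilon)\le C\log^2(e/\epsilon)$. This function is integrable at zero, so $\Psi$ is bounded. Hence $\Theta$ is bounded. ∎

### A. Example: Noise with sharp edges

Let $f$ be log-concave with bounded support. Suppose $f(x)\asymp y^{\alpha-1}$, where $y$ is the distance from $x$ to the nearer end of the support. The uniform density has $\alpha=1$, and the semicircle density has $\alpha=3/2$. The cosine density of [2] has $\alpha=2$. In this subsection the prior is fixed, and constants may depend on $f$ and $p$.

For $\alpha=1$, we have $d_k=0$ for large $k$. For $\alpha>1$, we have $b(\infty)-b(k)\asymp e^{-k/(\alpha-1)}$, and likewise on the left. Concavity then gives $d_k\asymp e^{-k/(\alpha-1)}$. Therefore
$$J(\epsilon)\asymp\begin{cases}\epsilon^{\alpha-2},&1\le\alpha<2,\\ \log(e/\epsilon),&\alpha=2,\\ 1,&\alpha>2.\end{cases}$$
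By Theorem VI.2, binary sensors are order-optimal exactly when $\alpha\ge2$.

**Proposition VI.3.** *Let $1\le\alpha<2$, and put $B^*=\alpha^{-1}\log_2(R/\log R)$. As $R\to\infty$,*
$$\mathsf M(R)\asymp(\log R/R)^{2/\alpha}.$$
*This order is attained with at most $B^*+O(1)$ bits per sensor. If $B=B(R)\ge1$ and $B^*-B\to\infty$, then $\mathsf M^{(B)}(R)/\mathsf M(R)\to\infty$.*

*Proof.* We have $\Theta(\delta)\asymp\delta^{\alpha-2}/\log(1/\delta)$ for small $\delta$. Hence $\delta_r\asymp2^{-B^*}$, which gives the rate. Since $L$ is bounded, Proposition IV.3 uses at most $B^*+O(1)$ bits.

For the last claim, put $\nu=(2-\alpha)/2$ and $m=B^*-B$. Use $(\delta+\epsilon)^{\alpha-2}\le(\delta\epsilon)^{-\nu}$ in (11). A sensor with $j\le B$ bits then has average $h$ at most
$$C\delta^{\alpha}(2^j\delta)^\nu\le C\frac jB\,\delta^\alpha(2^B\delta)^\nu.$$
Take $\delta=K\delta_r$ for a fixed $K\ge1$. Since $R\delta_r^\alpha\asymp B+m$, the sum over the sensors is at most $CK^2(1+m)2^{-m\nu}$, which tends to zero. Lemma III.4 gives MSE at least $cK^2\delta_r^2$ for large $R$, and $K$ is arbitrary. ∎

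For comparison, (11) and Lemma III.4 show that binary sensors have MSE at least $c/R$ for $1<\alpha<2$, and at least $c/(R\log R)$ for $\alpha=1$. Their loss is thus polynomial in $R$.

Any log-concave density with a jump, such as the exponential, has $J(\epsilon)\asymp1/\epsilon$. It therefore has $\mathsf M(R)\asymp(\log R/R)^2$.

### B. Example: Cosine noise at low SNR

The argument in [2] for Gaussian noise suggests that low SNR favors binary sensors. For cosine noise the opposite is true.

**Proposition VI.4.** *For cosine noise, all sufficiently small $\tau$ and all $R\ge\tau^{-2}$, with universal constants,*
$$\mathsf M(R)\asymp\frac{\log\log(1/\tau)}{R\log(1/\tau)},\qquad\mathsf M^{(1)}(R)\ge\frac cR.$$

*Proof.* Here $d_k\asymp e^{-k}$. So $J_A(\epsilon)\le C\min\{|A|,\log(e/\epsilon)\}$, with equality in order when $A$ is an initial segment.

Put $x=\log(1/\tau)$. The ratio in (5) is bounded by a constant if $\epsilon\le\tau^2$, and by $Cx/\log x$ otherwise. The latter order is attained at $\epsilon=\tau$ and $A=\{1,\dots,\lfloor x\rfloor\}$. Thus $\Theta\asymp x/\log x$, and Theorem V.1 gives the first claim.

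We also have $J_F(\epsilon)\le C\log(e\tau/\epsilon)$ for $\epsilon\le\tau$. So the bracket in (11) is bounded when $D=2$, and Lemma III.4 gives the second claim. ∎

## VII. Conditionally dependent observations

Suppose now that $Y_i=\theta+Z+W_i$. The variables $\theta$ and $Z$ are centered Gaussians with variances $\sigma_\theta^2>0$ and $\sigma_Z^2$. They are independent of each other and of the i.i.d. log-concave $W_i$. The observations are conditionally independent given the hidden variable $\xi=\theta+Z$, as in the hierarchical model used in [2].

**Proposition VII.1.** *Put $\kappa=\sigma_\theta^2/(\sigma_\theta^2+\sigma_Z^2)$. The least MSE under (1) equals*
$$\kappa\sigma_Z^2+\kappa^2\,\mathsf M_\xi(R),$$
*where $\mathsf M_\xi(R)$ is the quantity in Theorem V.1 for the Gaussian prior of $\xi$. The same strategies are optimal in both problems.*

*Proof.* The variable $\theta-\kappa\xi$ is centered, has variance $\kappa\sigma_Z^2$, and is independent of $\xi$ and of all the messages. Hence
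$$E(\theta-\hat\theta)^2=\kappa\sigma_Z^2+\kappa^2E(\xi-\hat\theta/\kappa)^2.\qquad∎$$

The preceding results therefore describe the error in excess of the floor $\kappa\sigma_Z^2$.

Gaussian $W_i$ give the equicorrelated model of [2], with noise variance $\sigma^2$ and correlation $0\le\rho<1$. There,
$$\tau^2\asymp\frac{\sigma_\theta^2+\rho\sigma^2}{(1-\rho)\sigma^2}.$$
By Proposition VI.1, binary sensors attain the least excess error within a universal factor once $R\ge C\log(e+\tau)$. In that range of rates, correlation gives multi-bit sensors at most a constant-factor advantage.

## VIII. Conclusion

We determined, up to universal constants, the least MSE of a rate-constrained network without feedback, for every log-concave noise and prior and every bit budget. For a fixed model and a growing budget, the choice between coarse and fine sensors depends on the smoothness of the noise. Binary sensors are order-optimal exactly when the noise, measured by its Hellinger modulus, is no sharper than a density that vanishes linearly at its edge. Otherwise the number of bits per sensor must be unbounded, and a logarithmic number always suffices.

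Our results do not identify the best constant factors. They also leave open vector parameters, noise that is not log-concave, and more general dependence among the sensors.
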